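# Teaching Inverse Reinforcement Learners at the Optimal Rate without Richness or Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many demonstrations a teacher needs to make a sequential maximum causal entropy IRL learner $\epsilon$-optimal. The known $O(\log\frac1\epsilon)$ guarantees require a teacher who watches the learner. They also assume *richness*: at every step, some demonstration moves the learner almost exactly towards a target parameter. For linear rewards we remove both requirements. If the optimal policy meets even one random transition, then for almost every feature map able to express that policy, a curriculum fixed in advance succeeds with $O(\log\frac1\epsilon)$ demonstrations. Matching bounds give a dichotomy when the optimal policy is unique. For almost every such feature map, the teaching complexity is $\Theta(\log\frac1\epsilon)$ if the policy meets a random transition, and $\Theta(\frac1\epsilon)$ otherwise. On a three-state example, our curriculum is exponentially faster than the greedy omniscient teacher.

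## 1 Introduction

In inverse reinforcement learning (IRL), an agent fits a reward function to demonstrations and then acts on that reward [Ng and Russell, 2000; Ziebart, 2010]. A teacher who selects the demonstrations may shorten this process considerably.

Kamalaruban et al. (2019) quantified this for a Maximum Causal Entropy (MCE) learner that takes one gradient step per demonstration. Their teacher, OmniTeacher, sees the learner's parameter $\lambda_t$ and moves it greedily towards a target $\lambda^*$. Their main theorem gives accuracy $\epsilon$ after $O(\log\frac1\epsilon)$ demonstrations. It assumes that at every step some demonstration covers a fraction $\beta$ of the way to $\lambda^*$, up to an error of order $\epsilon^4$, and the bound hides a factor of about $1/\beta$. Yengera et al. (2021) obtain the same rate without knowing the update rule, but they still observe the learner and still rely on richness.

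Richness is a hypothesis on the whole run, and it is close to the contraction that one wants to prove. It does not tell us which environments allow fast teaching. In this paper we answer that question for almost every linear learner.

### 1.1 Overview of Our Approach

We keep the learner, the admissible demonstrations and the objective of Kamalaruban et al. (2019), and study two kinds of teacher.

- **An oblivious teacher** never observes the learner and has no target parameter. For linear rewards, it achieves $O(\log\frac1\epsilon)$ from any initialization and for any constant learning rate (Theorem 1). Richness is replaced by a non-orthogonality condition that involves neither $\epsilon$ nor the run. The condition holds for almost every feature map once the optimal policy meets a random transition.
- **An omniscient teacher** cannot improve this order. When the optimal policy is unique, $O(\frac1\epsilon)$ demonstrations suffice for every feature map that can express it, and this many are necessary if it meets no random transition (Theorem 2).

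OmniTeacher can need $\Omega(\frac1\epsilon)$ demonstrations where our teacher needs $O(\log\frac1\epsilon)$ (Proposition 3). For non-linear rewards we do not remove richness, but we relax its tolerance from order $\epsilon^4$ to a level that does not involve $\epsilon$ (Proposition 2).

The obstacle to fast teaching is that a nearly optimal learner has a nearly zero expected gradient. Our teacher therefore makes the learner err on purpose. It alternates between "lucky" and "unlucky" rollouts of the optimal policy, which swings the parameter along a line segment. The learner's corrections then carry the whole segment into the cone of rewards that explain the teacher. When the swinging stops, the parameter sits at the midpoint, at a distance from the boundary proportional to the number of demonstrations. One direction of swing suffices in any dimension.

## 2 Problem Setup

### 2.1 Environment

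Let $\mathcal M=(\mathcal S,\mathcal A,P,\gamma,P_0,R^E)$ be a finite MDP with transition kernel $P$, discount $\gamma\in(0,1)$, initial distribution $P_0$ and reward $R^E$. Let $\mathcal S_0$ be the support of $P_0$, and put
$$R_{\max}=\max_{s,a}|R^E(s,a)|,\qquad h=\log|\mathcal A|,\qquad \bar h=h/(1-\gamma).$$
We assume that not every policy is optimal. Unmarked norms are Euclidean.

### 2.2 Interaction between Learner and Teacher

The teacher holds an optimal policy $\pi^E$. A *demonstration* is a trajectory $\xi=((s_j,a_j))_{j\ge0}$ whose finite prefixes all have positive probability under $P_0$ and $\pi^E$. At each step $t=1,\dots,T$ the teacher shows one demonstration $\xi_t$. As in Kamalaruban et al. (2019), it may choose both the initial state and the rollout.

Let $\mathcal S_E$ be the set of states that $\pi^E$ visits with positive probability. We say that $\pi^E$ *branches* if some state of $\mathcal S_E$ has at least two possible successor states under $\pi^E$. We call $\pi^E$ *uniquely optimal* if each $s\in\mathcal S_E$ has a single optimal action, written $\pi^E(s)$.

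### 2.3 Occupancy Measure and Expected Reward

Define
$$\rho^\xi(s,a)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb I\{s_j=s,\ a_j=a\}.$$
Let $\rho^\pi$ and $\rho^{\pi,s}$ be its expectations for a rollout of $\pi$ started from $P_0$ and from $s$, respectively. The expected reward is $\nu^\pi=\langle\rho^\pi,R^E\rangle/(1-\gamma)$. A superscript $E$ on these quantities stands for $\pi^E$.

### 2.4 Teaching Objective

A learner with parameter $\lambda$ follows a policy $\pi_\lambda$. Put $\operatorname{gap}(\lambda)=\nu^E-\nu^{\pi_\lambda}\ge0$. The aim is to reach $\operatorname{gap}(\lambda_{T+1})\le\epsilon$. The *teaching complexity* $T^*(\epsilon)$ is the least $T$ for which some sequence of demonstrations does so. Asymptotic notation refers to $\epsilon\to0$ with the environment and the learner fixed.

## 3 Oblivious Teaching Setting

### 3.1 Learner Model

**Reward function.** Except in Section 5.1, the learner's reward is $R_\lambda(s,a)=\langle\lambda,\phi(s,a)\rangle$, with $\phi(s,a)\in\mathbb R^d$ and $\|\phi(s,a)\|\le1$. Let $\Phi$ be the matrix with rows $\phi(s,a)$. Each occupancy measure has a feature vector $\mu=\Phi^\top\rho$, which carries the same superscripts. We do not require $R^E$ to be linear in $\phi$.

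**Soft Bellman policy.** The learner follows $\pi_\lambda(a|s)=\exp(Q_\lambda(s,a)-V_\lambda(s))$, where
$$V_\lambda(s)=\log\sum_a e^{Q_\lambda(s,a)},\qquad Q_\lambda(s,a)=R_\lambda(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\lambda(s').$$

**Gradient update.** Let $\Pi_z$ be the projection onto the ball of radius $z\in(0,\infty]$, which contains $\lambda_1$. On seeing $\xi_t$ with initial state $s_{t,0}$, the learner sets
$$\lambda_{t+1}=\Pi_z\big[\lambda_t+\eta_t(\mu^{\xi_t}-\mu^{\pi_{\lambda_t},s_{t,0}})\big].\tag{1}$$
The learning rates satisfy $0<\eta_t\le\bar\eta$, and $\bar\eta$ need not be small. We write $H_t=\sum_{j<t}\eta_j$ and $H=H_{T+1}$.

### 3.2 Oblivious Teacher

**Luck of a demonstration.** Fix a score vector $\psi\in[0,1]^{\mathcal S\times\mathcal A}$, for instance a uniformly random one. The *luck* of a demonstration $\xi$ starting at $s_0$ is
$$\chi(\xi)=\langle\psi,\rho^\xi-\rho^{E,s_0}\rangle\in[-1,1].$$
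For a rollout of $\pi^E$, it has mean zero given $s_0$.

**Schedule.** Fix a number of cycles $N$ and put $B=H/(4N)$. Let $f$ be the $4B$-periodic triangle wave that interpolates linearly between
$$f(0)=0,\qquad f(B)=B,\qquad f(3B)=-B,\qquad f(4B)=0.$$

> **Algorithm 1: SwingTeacher.** For $t=1,\dots,T$:
> 1. Set $b_t=(f(H_{t+1})-f(H_t))/\eta_t\in[-1,1]$.
> 2. Draw independent rollouts $\xi$ of $\pi^E$ from $P_0$, accepting each with probability $(1+b_t\chi(\xi))/2$.
> 3. Show the first accepted rollout.

Each step draws two rollouts on average. Given $T$, $N$ and $\psi$, the algorithm uses neither $\phi$ nor any $\lambda_t$. It depends on the learning rates only through their ratios, so the value of a constant learning rate need not be known.

## 4 Oblivious Teaching Setting: Analysis

The proofs for this section are in Appendix B.

### 4.1 Learnability and Variety

Let $\mathcal K$ be the polytope of all vectors $\mu^\pi$, and put $g^\pi=\mu^E-\mu^\pi$. The parameters for which $\pi^E$ is optimal form the polyhedral cone
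$$\mathcal C=\{\lambda:\langle\lambda,g^\pi\rangle\ge0\text{ for all }\pi\},$$
familiar from Ng and Russell (2000) and Brown and Niekum (2019).

**Assumption 1 (learnability).** *The point $\mu^E$ is a vertex of $\mathcal K$, and every policy with $\mu^\pi=\mu^E$ is optimal.*

Under this assumption, fix a unit vector $u$ with $\langle u,g^\pi\rangle>0$ whenever $g^\pi\ne0$. Taking minima over deterministic policies with $g^\pi\neq0$, define
$$\alpha=\min_\pi\langle u,g^\pi\rangle\in(0,2],\qquad \kappa=\min_\pi\frac{\langle u,g^\pi\rangle}{\|g^\pi\|}\in(0,1],\qquad\omega=\alpha\kappa^2 .$$
The cone $\mathcal C$ has $u$ in its interior. Let $\mathcal N$ be the set of inward unit normals of its facets. Each is a positive multiple of $g^\pi$ for some deterministic $\pi$.

**Assumption 2 (variety).** *For each $n\in\mathcal N$ there are demonstrations $\xi,\xi'$ with the same initial state and $\langle n,\mu^\xi-\mu^{\xi'}\rangle\ne0$.*

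A single pair of demonstrations can serve all facets. In particular, the differences $\mu^\xi-\mu^{\xi'}$ need not span $\mathbb R^d$.

**Proposition 1.**

*(a) If $R^E=\langle w,\phi\rangle$, some optimal policy satisfies Assumption 1. For almost every $w$, all optimal policies do.*

*(b) If $\pi^E$ is uniquely optimal, Assumption 1 holds if and only if $\inf_{\lambda\in\mathbb R^d}\operatorname{gap}(\lambda)=0$.*

*(c) If $\pi^E$ branches, the matrices $\Phi$ that satisfy Assumption 1 but not Assumption 2 form a Lebesgue null set. The same holds within the class of features that depend only on the state.*

By (b), for a uniquely optimal policy Assumption 1 is the learnability hypothesis of Kamalaruban et al. (2019), required for every $\epsilon$.

### 4.2 Convergence to the Interior of $\mathcal C$

With the expectation taken over rollouts of $\pi^E$ from $P_0$, put
$$v=\mathbb E[\chi(\xi)\mu^\xi],\qquad \sigma=\min_{n\in\mathcal N}|\langle n,v\rangle|,\qquad \operatorname{depth}(\lambda)=\min_{n\in\mathcal N}\langle n,\lambda\rangle .$$
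The vector $v$ is the direction of the swing, and $\sigma\le\|v\|\le1$. Our main lemma says that the final depth is linear in $H$.

**Lemma 1.** *Let Assumption 1 hold, let $\sigma>0$ and $\delta\in(0,1)$, and put $\Gamma=1280N/(\omega\sigma)$. Suppose that*
$$N\ge1+\frac6\omega\log\frac{80}{\omega\sigma},\qquad H\ge\Gamma^2\Big(h+128\bar\eta\log\frac2\delta\Big)+4\Gamma\|\lambda_1\|,\qquad z\ge\|\lambda_1\|+2H.\tag{2}$$
*Then, with probability at least $1-\delta$, SwingTeacher achieves $\operatorname{depth}(\lambda_{T+1})\ge\sigma H/(8N)$.*

### 4.3 Convergence to Optimal Reward

The gap is exponentially small in the depth.

**Lemma 2.** *Under Assumption 1, if $\operatorname{depth}(\lambda)\ge M>0$, then*
$$\operatorname{gap}(\lambda)\le\frac{2|\mathcal A|R_{\max}}{(1-\gamma)^2}\,e^{\bar h-\alpha M}.$$

The two lemmas yield our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $\sigma>0$ for almost every $\psi$. For any such $\psi$, if (2) holds and*
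$$H\ge\frac{8N}{\alpha\sigma}\Big(\bar h+\log\frac{2|\mathcal A|R_{\max}}{(1-\gamma)^2\epsilon}\Big),$$
*then SwingTeacher achieves $\operatorname{gap}(\lambda_{T+1})\le\epsilon$ with probability at least $1-\delta$. In particular, if the learning rates are bounded away from zero, then*
$$T=O\Big(\log\frac1\epsilon+\log\frac1\delta\Big)$$
*demonstrations suffice, with a number of cycles that does not depend on $\epsilon$ or $\delta$.*

The bound is polynomial in $1/\alpha$, $1/\kappa$ and $1/\sigma$. These depend on the instance and can be large, but the teacher needs them only to choose $N$ large enough. With no such knowledge, the choice $N=\lceil\log T\rceil$ gives $T=O(\log\frac1\epsilon\log\log\frac1\epsilon)$ for fixed $\delta$.

For fixed $N$ and $\delta$, the theorem needs a radius $z$ of order $\log\frac1\epsilon$. By Lemma 3 below, a radius of this order is necessary for the ball to contain any $\epsilon$-optimal parameter.

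## 5 Omniscient Teaching Setting

We now let the teacher know everything about the learner. The proofs are in Appendix C.

### 5.1 Smooth Rewards and the Richness Condition

In this subsection $R_\lambda$ may be any differentiable reward that is *$m$-smooth*, meaning that $\max_{s,a}|R_\lambda(s,a)-R_{\lambda'}(s,a)|\le m\|\lambda-\lambda'\|$. The vectors $\mu$ in (1) are then formed with $\nabla_\lambda R_{\lambda_t}$ in place of $\phi$. Our linear rewards are $1$-smooth.

**Lemma 3.** *Let $L=4m|\mathcal S|/(1-\gamma)$. For all $\lambda,\lambda'$,*
$$0<\operatorname{gap}(\lambda)\le e^{L\|\lambda-\lambda'\|}\operatorname{gap}(\lambda').$$

OmniTeacher picks the demonstration that brings the unprojected update in (1) closest to $\lambda^*$. Call a run *$(\beta,\Delta)$-rich* if at each step some demonstration $\xi$, with initial state $s$, satisfies
$$\big\|\mu^\xi-\mu^{\pi_{\lambda_t},s}+\beta_t(\lambda_t-\lambda^*)\big\|\le\Delta\quad\text{for some $\beta_t$ with }0<\beta\le\eta_t\beta_t\le1 .$$

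**Proposition 2.** *Let $\|\lambda^*\|\le z$ and $\operatorname{gap}(\lambda^*)\le\epsilon/2$. Suppose that the run of OmniTeacher is $(\beta,\Delta)$-rich with $\Delta\le\beta/(3L\bar\eta)$. Then $\operatorname{gap}(\lambda_{T+1})\le\epsilon$ as soon as $(1-\beta)^T\|\lambda_1-\lambda^*\|\le1/(3L)$.*

Theorem 1 of Kamalaruban et al. (2019) needs $\Delta=O(\beta^2\epsilon^4)$ and runs until $(1-\beta)^T\|\lambda_1-\lambda^*\|=O(\epsilon^2)$. Proposition 2 removes $\epsilon$ from both thresholds, for the same class of rewards. Some hypothesis beyond learnability is unavoidable in this class, since a learner with $\nabla_\lambda R_{\lambda_1}=0$ never moves.

### 5.2 Teaching Complexity for Linear Rewards

**Theorem 2.** *Let $\pi^E$ be uniquely optimal and let Assumption 1 hold. Let $0<\underline\eta\le\eta_t\le\bar\eta$ and $z=\infty$.*

*(a) $T^*(\epsilon)=\Omega(\log\frac1\epsilon)$ and $T^*(\epsilon)=O(\frac1\epsilon)$.*

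*(b) Under Assumption 2, $T^*(\epsilon)=\Theta(\log\frac1\epsilon)$. If $\pi^E$ branches, this covers almost every $\Phi$ that satisfies Assumption 1.*

*(c) If $\mu^\xi$ depends only on the initial state of $\xi$, then $T^*(\epsilon)=\Theta(\frac1\epsilon)$. If $\pi^E$ does not branch, this covers every $\Phi$ that satisfies Assumption 1.*

*Both lower bounds hold for every $z$. The logarithmic one needs neither uniqueness nor Assumption 1.*

Thus the dependence on $\epsilon$ in Theorem 1 is optimal on every instance to which it applies, even among omniscient teachers.

## 6 An Exponential Separation

**Environment.** Take states $s_0,s_+,s_-$, actions $0,+,-$, discount $\gamma=\frac12$ and initial state $s_0$. From $s_0$, every action leads to $s_+$ or $s_-$ with equal probability. Both of these states are absorbing. The features are
$$\phi(s_0,0)=(0,0),\qquad\phi(s_0,\pm)=\tfrac12(\pm1,-1),\qquad\phi(s_\pm,\cdot)=\tfrac12(\pm1,0).$$
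Let $R^E=\langle(0,2),\phi\rangle$, and let $\pi^E$ always play $0$.

**Learner.** Take $\lambda_1=0$, $z=\infty$ and any constant learning rate $\eta$. Write $\lambda=2(x,y)$ and $c=\eta/8$. At $s_0$ the learner plays $\pm$ with probability
$$p_\pm=\frac{e^{\pm x-y}}{1+e^{x-y}+e^{-x-y}},$$
and $\operatorname{gap}(\lambda)=p_++p_-$. The two demonstrations have $\mu^\xi=\frac14(\pm1,0)$, so (1) becomes
$$x_{t+1}=x_t-c(p_+-p_-)\pm c,\qquad y_{t+1}=y_t+c\operatorname{gap}(\lambda_t).\tag{3}$$
Here $\mathcal C=\{y\ge|x|\}$, and Assumptions 1 and 2 hold. By Theorem 1, SwingTeacher needs $O(\log\frac1\epsilon)$ demonstrations.

**Proposition 3.** *In this example, for every target $\lambda^*$ and every $T$, OmniTeacher has*
$$\operatorname{gap}(\lambda_{T+1})\ge\big(1+e^{2c}+2ce^{5c}T\big)^{-1}.$$
*It therefore needs $\Omega(\frac1\epsilon)$ demonstrations.*

The example also shows why errors must be provoked. A gap of $\epsilon$ requires $y_{T+1}=\Omega(\log\frac1\epsilon)$, while (3) gives $y_{T+1}=c\sum_{t\le T}\operatorname{gap}(\lambda_t)$. Any teacher that finishes in $O(\log\frac1\epsilon)$ steps must keep the learner's average gap above a positive constant.

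## 7 Related Work

**Teaching sequential tasks.** Cakmak and Lopes (2012) and Brown and Niekum (2019) select a batch of demonstrations that constrains the set of consistent rewards. They do not model a gradient learner. The closest works are Kamalaruban et al. (2019), which builds on iterative machine teaching [Liu et al., 2017], and Yengera et al. (2021). The latter analyzes deterministic dynamics with a soft Bellman target policy, whereas our target is an optimal policy, as in the former. Zayanov et al. (2023) propose a teacher with limited feedback and evaluate it experimentally.

**Statistical rates for IRL.** Schlaginhaufen and Kamgarpour (2026) prove $O(1/n)$ rates in KL divergence from $n$ independent demonstrations. They also show that, under stochastic dynamics, the feature-matching loss differs from the negative log-likelihood by a term of mean zero. Our teacher works by biasing that term, so our results concern the feature-matching update (1).

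**Gradient descent on separable data.** Theorem 2(c) parallels the $1/t$ rate of logistic regression with a fixed step size [Wu et al., 2023]. Faster rates are known there when the step size grows or is tuned to $\epsilon$ [Wu et al., 2024; Kale et al., 2026; Gong and Li, 2026]. Our teacher has no control over the step size. Charles et al. (2019) show that adversarially perturbed inputs produce a margin exponentially faster than clean ones. Our mechanism is similar in spirit, but it uses only genuine demonstrations and a single direction of perturbation. Like theirs, our analysis adapts the perceptron argument of Novikoff (1962).

## 8 Conclusions

For almost every linear MCE-IRL learner that can express a uniquely optimal policy, the teaching complexity is $\Theta(\log\frac1\epsilon)$ if the policy branches and $\Theta(\frac1\epsilon)$ if it does not. The fast rate needs neither richness nor feedback. Two questions remain open. For the exceptional feature maps covered by neither Theorem 2(b) nor 2(c), we only place the complexity between these two rates. For non-linear rewards, we weaken richness but do not replace it.

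## Appendix A: Properties of the Learner

### A.1 Standard Facts

For a reward $R$, let $V^*,Q^*$ be the unregularized optimal value functions, and put $A(s,a)=V^*(s)-Q^*(s,a)\ge0$. We write $A_\lambda$ when $R=R_\lambda$ and $A^E$ when $R=R^E$. Facts (F1)–(F3) hold for any initial distribution.

**(F1)** The occupancy measures of stationary policies form the convex hull of those of deterministic stationary policies. History-dependent policies give the same set. This remains true if each state has its own set of allowed actions [Puterman, 1994].

**(F2)** The performance difference identity [Kakade and Langford, 2002] states that
$$\max_{\pi'}\langle\rho^{\pi'},R\rangle-\langle\rho^\pi,R\rangle=\langle\rho^\pi,A\rangle .$$

**(F3)** Writing $\rho^{\pi'}(s)$ for the state marginal,
$$\|\rho^\pi-\rho^{\pi'}\|_1\le\frac1{1-\gamma}\sum_s\rho^{\pi'}(s)\,\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 .$$
Indeed, the left side is at most the displayed sum plus the $\ell_1$ distance between the state marginals. By the flow equations, that distance is at most $\gamma\|\rho^\pi-\rho^{\pi'}\|_1$.

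**(F4)** We have $(1-\gamma)V_\lambda(s)=\max_\pi\langle\rho^{\pi,s},R_\lambda-\log\pi\rangle$, and $\pi_\lambda$ attains the maximum for every $s$ [Ziebart, 2010; Geist et al., 2019]. The entropy term lies in $[0,h]$. Hence $V_\lambda-V^*_\lambda$ and $Q_\lambda-Q^*_\lambda$ take values in $[0,\bar h]$, and
$$|\log\pi_\lambda(a|s)+A_\lambda(s,a)|\le\bar h.\tag{4}$$

**(F5)** If $\pi^E$ is uniquely optimal, there is a constant $c_1$ such that
$$\|\rho^{\pi_\lambda,s}-\rho^{E,s}\|_1\le c_1\operatorname{gap}(\lambda)\qquad\text{for all }\lambda\text{ and all }s\in\mathcal S_0 .$$
To see this, note that a policy with $\langle\rho^{\pi,s},A^E\rangle=0$ follows $\pi^E$ from $s$. There are finitely many deterministic policies, so $\|\rho^{\pi,s}-\rho^{E,s}\|_1\le c\langle\rho^{\pi,s},A^E\rangle$ holds for all of them with one constant $c$. By (F1) and convexity it holds for all policies. Finally, (F2) gives $P_0(s)\langle\rho^{\pi_\lambda,s},A^E\rangle\le(1-\gamma)\operatorname{gap}(\lambda)$.

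### A.2 The Expected Update

Let Assumption 1 hold. Put
$$\mathcal D=\mu^E-\mathcal K,\qquad G(\lambda)=\mu^E-\mu^{\pi_\lambda}\in\mathcal D,$$
and let $\operatorname{dist}$ denote the distance to $\mathcal C$. The set $\mathcal D$ is convex, contains $0$, and lies in the ball of radius $2$. By (F1) and the definitions of $\kappa$ and $\mathcal C$,
$$\langle u,g\rangle\ge\kappa\|g\|\quad\text{and}\quad\langle x,g\rangle\ge-\operatorname{dist}(x)\,\|g\|\qquad(g\in\mathcal D,\ x\in\mathbb R^d).\tag{5}$$

We claim that
$$\langle\lambda,G(\lambda)\rangle\le h-\alpha\operatorname{dist}(\lambda).\tag{6}$$
By (F4), $\langle\lambda,G(\lambda)\rangle\le h+\langle\lambda,g\rangle$ for every $g\in\mathcal D$. If $\lambda\in\mathcal C$, take $g=0$. Otherwise, let $n$ be the unit vector pointing from $\lambda$ to its projection on $\mathcal C$. Then $\langle\lambda,n\rangle=-\operatorname{dist}(\lambda)$, and $n$ lies in the dual cone of $\mathcal C$. By Farkas' lemma, $n=\sum_\pi c_\pi g^\pi$ with $c_\pi\ge0$, summed over deterministic $\pi$ with $g^\pi\ne0$. Since $1\ge\langle u,n\rangle\ge\alpha\sum_\pi c_\pi$, we have $\alpha n\in\mathcal D$. Taking $g=\alpha n$ proves (6).

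Combining (5) and (6) gives $\operatorname{dist}(\lambda)\|G(\lambda)\|\ge\alpha\operatorname{dist}(\lambda)-h$. Therefore
$$\operatorname{dist}(\lambda)\ge2h/\alpha\quad\Longrightarrow\quad\|G(\lambda)\|\ge\alpha/2.\tag{7}$$

## Appendix B: Proofs for the Oblivious Teacher

### B.1 Proof of Lemma 1

Put $\zeta=H/\Gamma=\omega\sigma B/320$. Since $H\ge h\Gamma^2$ and $\Gamma\ge2/\alpha$,
$$\zeta\ge\sqrt{hH}\qquad\text{and}\qquad\zeta\ge2h/\alpha.\tag{8}$$
Step $t$ moves the parameter by at most $2\eta_t$, so by (2) the projection never acts.

**Step 1: separating the swing from the learner's corrections.** The demonstration $\xi_t$ is independent of the past and has density $1+b_t\chi$ with respect to the rollout law. Because $\mathbb E[\chi\mid s_0]=0$, its initial state has law $P_0$. The vector $\mu^{\xi_t}-\mu^{\pi_{\lambda_t},s_{t,0}}$ therefore has conditional mean $G(\lambda_t)+b_tv$. Its norm is at most $2$. Since $\sum_{j<t}\eta_jb_j=f(H_t)$,
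$$\lambda_t=\lambda_1+\sum_{j<t}\eta_jG(\lambda_j)+f(H_t)v+Z_t,$$
where $Z_t$ is a martingale with $Z_1=0$ and $\|Z_{t+1}-Z_t\|\le4\eta_t$.

For a martingale in a Hilbert space that starts at zero and has increments bounded in norm by $c_t$, Pinelis (1994, Theorem 3.5) gives
$$\mathbb P\Big(\max_t\|Z_t\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_tc_t^2}\Big).$$
Here $\sum_tc_t^2\le16\bar\eta H$. So, with probability at least $1-\delta$,
$$\max_t\|Z_t\|\le\sqrt{32\bar\eta H\log(2/\delta)}\le\zeta/2,$$
where the last inequality uses (2). We work on this event from now on. Condition (2) also gives $\|\lambda_1\|\le\zeta/4$ and $3\bar\eta\le\zeta/4$.

Set $\lambda(\tau)=\lambda_t$ for $\tau\in[H_t,H_{t+1})$, and $\lambda(H)=\lambda_{T+1}$. Define
$$G_\tau=G(\lambda(\tau)),\qquad y(\tau)=\int_0^\tau G_{\tau'}\,d\tau'.$$
The map $\tau\mapsto y(\tau)+f(\tau)v$ is $3$-Lipschitz, so
$$\|\lambda(\tau)-y(\tau)-f(\tau)v\|\le\zeta\qquad(0\le\tau\le H).\tag{9}$$

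Cycle $k\in\{0,\dots,N-1\}$ is the interval $[\tau_k,\tau_{k+1}]$, where $\tau_k=4kB$. Define
$$r_k=\max_\pm\operatorname{dist}\big(y(\tau_k)\pm Bv\big),\qquad\Lambda_k=\int_{\tau_k}^H\|G_\tau\|\,d\tau,\qquad\ell_k=\Lambda_k-\Lambda_{k+1}.$$
Thus $r_k$ measures how far the swept segment sticks out of $\mathcal C$. The length of all remaining corrections is $\Lambda_k$, and the part made in cycle $k$ is $\ell_k$.

**Step 2: a segment near $\mathcal C$ receives little further correction.** We show that
$$\Lambda_k\le2(r_k+2\zeta)/\kappa^2.\tag{10}$$
For $\tau\ge\tau_k$, let $p(\tau)=y(\tau)-y(\tau_k)$. By (9), $\lambda(\tau)-p(\tau)$ is within $\zeta$ of $y(\tau_k)+f(\tau)v$. Since $|f|\le B$ and $\operatorname{dist}$ is convex, $\operatorname{dist}(\lambda(\tau)-p(\tau))\le r_k+\zeta$. Then (5) and (6) give
$$\langle p(\tau),G_\tau\rangle=\langle\lambda(\tau),G_\tau\rangle-\langle\lambda(\tau)-p(\tau),G_\tau\rangle\le h+(r_k+\zeta)\|G_\tau\|.$$
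The left side is the derivative of $\frac12\|p(\tau)\|^2$, except at finitely many points. By (5) we also have $\|p(H)\|\ge\langle u,p(H)\rangle\ge\kappa\Lambda_k$. Integrating,
$$\tfrac12\kappa^2\Lambda_k^2\le hH+(r_k+\zeta)\Lambda_k .$$
Hence $\Lambda_k\le2(r_k+\zeta)/\kappa^2+\sqrt{2hH}/\kappa$. With (8) and $\kappa\le1$, this gives (10).

**Step 3: a segment far from $\mathcal C$ receives correction in the current cycle.** We show that
$$\ell_k\ge\min\Big\{\alpha B,\ \frac\alpha3(r_k-2\zeta)\Big\}.\tag{11}$$
Choose $\tau^*\in\{\tau_k+B,\tau_k+3B\}$ with $\operatorname{dist}(y(\tau_k)+f(\tau^*)v)=r_k$. Put $w=\min\{B,\ r_k-\ell_k-2\zeta\}$.

Suppose that $w>0$. Every $\tau$ with $|\tau-\tau^*|\le w$ lies in cycle $k$, and (8) and (9) give
$$\operatorname{dist}(\lambda(\tau))\ge r_k-\ell_k-w-\zeta\ge\zeta\ge2h/\alpha .$$
By (7), $\|G_\tau\|\ge\alpha/2$ on this interval, so $\ell_k\ge\alpha w$. The last inequality is trivial if $w\le0$. Thus either $\ell_k\ge\alpha B$ or $(1+\alpha)\ell_k\ge\alpha(r_k-2\zeta)$. Since $\alpha\le2$, (11) follows.

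**Step 4: the corrections decay geometrically.** Let $q_k=\kappa^2\Lambda_k/2-4\zeta$. By (10), $q_k\le r_k-2\zeta$. Since $y(0)=0\in\mathcal C$, we also have $q_k\le q_0\le r_0\le B$. So (11) gives $\ell_k\ge\alpha q_k/3$, and
$$q_{k+1}=q_k-\kappa^2\ell_k/2\le(1-\omega/6)\,q_k .$$
By the choice of $N$, $q_{N-1}\le e^{-\omega(N-1)/6}B\le\omega\sigma B/80$. As $4\zeta=\omega\sigma B/80$,
$$\ell_{N-1}=\Lambda_{N-1}=\frac2{\kappa^2}(q_{N-1}+4\zeta)\le\frac{\alpha\sigma B}{20}.$$
This is less than $\alpha B$, so (11) yields $r_{N-1}\le2\zeta+3\sigma B/20$. Also $\ell_{N-1}\le\sigma B/10$.

**Step 5: the midpoint is deep.** Fix $n\in\mathcal N$. For both signs, $\langle n,y(\tau_{N-1})\pm Bv\rangle\ge-r_{N-1}$. Hence
$$\langle n,y(\tau_{N-1})\rangle\ge B|\langle n,v\rangle|-r_{N-1}\ge\sigma B-r_{N-1}.$$
Since $f(H)=0$, (9) gives
$$\langle n,\lambda_{T+1}\rangle\ge\sigma B-r_{N-1}-\ell_{N-1}-\zeta\ge\tfrac34\sigma B-3\zeta\ge\tfrac12\sigma B=\frac{\sigma H}{8N}.\qquad\blacksquare$$

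### B.2 Proof of Lemma 2

The ball of radius $M$ around $\lambda$ lies in $\mathcal C$. Thus $\langle\lambda,g^\pi\rangle\ge M\|g^\pi\|$ for every $\pi$, and $\pi^E$ is optimal for $R_\lambda$. Call an action $a$ *good* at $s$ if $A_\lambda(s,a)<\alpha M$. Every state has a good action.

If a deterministic policy $\pi$ uses only good actions, then (F2) gives
$$M\|g^\pi\|\le\langle\lambda,g^\pi\rangle=\langle\rho^\pi,A_\lambda\rangle<\alpha M .$$
A deterministic policy with $g^\pi\ne0$ has $\|g^\pi\|\ge\alpha$, so here $g^\pi=0$. By (F1), every policy supported on good actions has feature vector $\mu^E$. By Assumption 1, it is optimal.

Let $\tilde\pi$ be $\pi_\lambda$ conditioned on good actions. By (4), the other actions have total probability at most $|\mathcal A|e^{\bar h-\alpha M}$ in each state. So (F3) gives
$$\|\rho^{\pi_\lambda}-\rho^{\tilde\pi}\|_1\le\frac{2|\mathcal A|}{1-\gamma}\,e^{\bar h-\alpha M}.$$
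Since $\nu^{\tilde\pi}=\nu^E$, multiplying by $R_{\max}/(1-\gamma)$ bounds the gap. $\blacksquare$

### B.3 Proof of Theorem 1

Given Lemmas 1 and 2, it remains to show that $\sigma>0$ for almost every $\psi$. Let
$$\Sigma=\mathbb E\big[(\rho^\xi-\rho^{E,s_0})(\rho^\xi-\rho^{E,s_0})^\top\big].$$
Since $\mathbb E[\chi\mid s_0]=0$, we have $v=\Phi^\top\Sigma\psi$, and so $\langle n,v\rangle=\langle\Sigma\Phi n,\psi\rangle$.

Fix $n\in\mathcal N$ and take $\xi,\xi'$ from Assumption 2. A rollout that shares a long prefix with one of them has nearly the same feature vector, and each such prefix has positive probability. So $\langle n,\mu^\xi\rangle$ has positive variance given that initial state. This means $(\Phi n)^\top\Sigma\Phi n>0$, and hence $\Sigma\Phi n\ne0$. Therefore $\sigma=0$ only for $\psi$ in a finite union of hyperplanes. $\blacksquare$

### B.4 Proof of Proposition 1

(a) A policy is optimal exactly when $\mu^\pi$ lies in the face of $\mathcal K$ that maximizes $\langle w,\cdot\rangle$. Choose $\pi^E$ at a vertex of this face. For $w$ outside finitely many hyperplanes, the face is a single vertex.

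(b) Under Assumption 1, Lemma 2 gives $\operatorname{gap}(ru)\to0$ as $r\to\infty$.

Conversely, suppose that $\operatorname{gap}(\lambda)$ is small enough. By (F5), $\pi_\lambda(a|s)<e^{-\bar h}$ for all $s\in\mathcal S_E$ and $a\ne\pi^E(s)$. By (4), $A_\lambda(s,a)>0$ for these pairs. By (F2), every policy that is optimal for $R_\lambda$ then has occupancy measure $\rho^E$. So $\mu^E$ is the unique maximizer of $\langle\lambda,\cdot\rangle$ on $\mathcal K$, and $\mu^\pi=\mu^E$ forces $\rho^\pi=\rho^E$.

(c) Let $P_E$ be the state transition matrix of $\pi^E$. Take a prefix of positive probability that ends in a state with two possible successors $x\ne x'$. Condition on the prefix and on either successor. The two expected state occupancy vectors differ by a positive multiple of $(e_x-e_{x'})^\top(I-\gamma P_E)^{-1}$, which is nonzero. So two demonstrations $\xi,\xi'$ with the same initial state have different state occupancies. Put $\theta=\rho^\xi-\rho^{\xi'}\ne0$.

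For each deterministic $\pi$ with $\rho^\pi\ne\rho^E$, consider the polynomial
$$\Phi\mapsto\big\langle\Phi^\top(\rho^E-\rho^\pi),\ \Phi^\top\theta\big\rangle .$$
It is not identically zero: take $\Phi$ with one nonzero column, orthogonal to neither vector. Its zero set is therefore null. Each $n\in\mathcal N$ is a multiple of some nonzero $\Phi^\top(\rho^E-\rho^\pi)$, so Assumption 2 holds outside these finitely many null sets. For features that depend only on the state, apply the same argument to the state marginals. $\blacksquare$

## Appendix C: Proofs for Omniscient Teachers

### C.1 Proof of Lemma 3

The gap is positive because $\pi_\lambda$ has full support and some policy is suboptimal.

The soft Bellman operator is a $\gamma$-contraction. So $Q_\lambda$ and $V_\lambda$ are $\frac m{1-\gamma}$-Lipschitz in $\lambda$, and the ratios $\pi_\lambda(a|s)/\pi_{\lambda'}(a|s)$ lie in $[e^{-r},e^r]$, where $r=2m\|\lambda-\lambda'\|/(1-\gamma)$.

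We transfer this to occupancy measures by an entrywise perturbation argument, in the spirit of O'Cinneide (1993). Let $P_\pi$ be the state transition matrix of $\pi$, and give each arc $s\to s'$ with $s\ne s'$ the weight $\frac\gamma{1-\gamma}P_\pi(s,s')$. This digraph has Laplacian $\mathcal L=\frac\gamma{1-\gamma}(I-P_\pi)$, and
$$(I+\mathcal L)^{-1}=(1-\gamma)(I-\gamma P_\pi)^{-1}.$$
The matrix-forest theorem [Chebotarev and Agaev, 2002] states that the $(s,s')$ entry of $(I+\mathcal L)^{-1}$ is $W_{ss'}/W$. Here $W$ is the total weight of spanning forests directed towards their roots, and $W_{ss'}$ is the weight of those in which the tree containing $s$ has root $s'$. The weight of a forest is the product of its at most $|\mathcal S|-1$ arc weights.

Passing from $\lambda'$ to $\lambda$ changes each of $W$ and $W_{ss'}$ by a factor of at most $e^{(|\mathcal S|-1)r}$. Including the factor for the action, $\rho^{\pi_\lambda}\le e^{2|\mathcal S|r}\rho^{\pi_{\lambda'}}$ entrywise. By (F2), $(1-\gamma)\operatorname{gap}(\lambda)=\langle\rho^{\pi_\lambda},A^E\rangle$ with $A^E\ge0$, and the claim follows. $\blacksquare$

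### C.2 Proof of Proposition 2

OmniTeacher's unprojected update is at least as close to $\lambda^*$ as the one given by the demonstration in the richness condition. Projection does not increase the distance to $\lambda^*$. Hence
$$\|\lambda_{t+1}-\lambda^*\|\le(1-\beta)\|\lambda_t-\lambda^*\|+\bar\eta\Delta .$$
Iterating gives
$$\|\lambda_{T+1}-\lambda^*\|\le(1-\beta)^T\|\lambda_1-\lambda^*\|+\bar\eta\Delta/\beta\le\frac2{3L}.$$
By Lemma 3, $\operatorname{gap}(\lambda_{T+1})\le e^{2/3}\epsilon/2<\epsilon$. $\blacksquare$

### C.3 Proof of Theorem 2

We prove the two lower bounds and the $O(\frac1\epsilon)$ upper bound. Part (b) then follows from Theorem 1 with $\delta=\frac12$ and Proposition 1(c). For the second sentence of (c), note that a uniquely optimal policy that does not branch has only one demonstration from each initial state.

Write $G_s(\lambda)=\mu^{E,s}-\mu^{\pi_\lambda,s}$ for $s\in\mathcal S_0$.

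**Logarithmic lower bound.** Each step moves the parameter by at most $2\bar\eta$. So Lemma 3 gives $\operatorname{gap}(\lambda_{T+1})\ge e^{-2L\bar\eta T}\operatorname{gap}(\lambda_1)$.

**Lower bound in (c).** Here $\mu^\xi=\mu^{E,s}$ for every demonstration from $s$, so the unprojected step is $\eta_tG_s(\lambda_t)$. By (F5),
$$\|\lambda_{t+1}-\lambda_t\|\le\bar\eta\min\{2,\ c_1\operatorname{gap}(\lambda_t)\}.$$
Lemma 3 and the inequality $e^x\le1+xe^x$ give
$$\frac1{\operatorname{gap}(\lambda_{t+1})}\le\frac{e^{L\|\lambda_{t+1}-\lambda_t\|}}{\operatorname{gap}(\lambda_t)}\le\frac1{\operatorname{gap}(\lambda_t)}+L\bar\eta c_1e^{2L\bar\eta}.$$
Summing over $t$ shows that $T^*(\epsilon)=\Omega(\frac1\epsilon)$.

**Upper bound, step 1: the loss.** For $s\in\mathcal S_0$, define
$$F_s(\lambda)=(1-\gamma)V_\lambda(s)-\langle\lambda,\mu^{E,s}\rangle=-\langle\rho^{E,s},\log\pi_\lambda\rangle,\qquad F=\max_{s\in\mathcal S_0}F_s .$$
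The second expression follows by telescoping the soft Bellman equations. By (F4), $F_s$ is convex with subgradient $-G_s$. By (F3) and $1-p\le-\log p$,
$$\operatorname{gap}(\lambda)\le2R_{\max}F(\lambda)/(1-\gamma)^2 .$$
By Lemma 2 and (F5), $\inf F=0$. It suffices to reach $F\le\theta$ in $O(1/\theta)$ steps.

**Step 2: a fixed shift divides a small loss by four.** We find $F_0>0$ and $w\in\mathbb R^d$ such that
$$F(\lambda)\le F_0\quad\Longrightarrow\quad F(\lambda+w)\le F(\lambda)/4.\tag{12}$$
Call $(x,a)$ a *deviation* if $x\in\mathcal S_E$ and $a\ne\pi^E(x)$. Let $V^E_\lambda$ be the value function of $\pi^E$ under $R_\lambda$, and let $M(\lambda)$ be the minimum of $V^E_\lambda(x)-Q^*_\lambda(x,a)$ over deviations. The function $M$ is concave and positively homogeneous, hence superadditive.

If $M(\lambda)>0$, then $A_\lambda>0$ on all deviations, because $V^*_\lambda\ge V^E_\lambda$. Conversely, suppose that $A_\lambda>0$ on all deviations. Then $\pi^E$ is greedy for $R_\lambda$ on $\mathcal S_E$ and never leaves that set. So $V^E_\lambda=V^*_\lambda$ there, and $M(\lambda)$ is the minimum of $A_\lambda$ over deviations. By (4), this case occurs whenever $F(\lambda)$ is at most a small enough constant $F_0$.

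Suppose that $M(\lambda)>0$, and put $\varepsilon_x=1-\pi_\lambda(\pi^E(x)|x)$ for $x\in\mathcal S_E$. By (4),
$$e^{-\bar h-M(\lambda)}\le\max_x\varepsilon_x\le|\mathcal A|e^{\bar h-M(\lambda)}\qquad\text{and}\qquad1-\varepsilon_x\ge e^{-\bar h}.$$
The second bound gives $\varepsilon_x\le-\log(1-\varepsilon_x)\le e^{\bar h}\varepsilon_x$. Each $x\in\mathcal S_E$ has positive weight in some $\rho^{E,s}$. So there is a constant $c_2$ with
$$c_2^{-1}e^{-M(\lambda)}\le F(\lambda)\le c_2e^{-M(\lambda)}\qquad\text{whenever }M(\lambda)>0 .$$
Since $\inf F=0$, the function $M$ is positive somewhere. By homogeneity we can choose $w$ with $M(w)\ge\log(4c_2^2)$. Superadditivity now gives (12).

**Step 3: the teacher.** By Carathéodory's theorem, write $\mu^{E,s}=\sum_{i=0}^dp_{s,i}\mu^{\xi_{s,i}}$ as a convex combination over demonstrations from $s$. The teacher keeps counters $D_{s,i}$, initially zero, as in herding [Welling, 2009]. At step $t$ it proceeds as follows.

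1. Pick $s$ maximizing $F_s(\lambda_t)$, and then $i$ maximizing $D_{s,i}$.
2. Show $\xi_{s,i}$.
3. Add $\eta_tp_{s,j}$ to each $D_{s,j}$, and subtract $\eta_t$ from $D_{s,i}$.

For each $s$ the counters sum to zero. Only a largest counter is ever decreased, so all counters stay at least $-\bar\eta$. The vector
$$Y_t=\sum_{j<t}\eta_j(\mu^{\xi_j}-\mu^{E,s_{j,0}})=-\sum_{s,i}D_{s,i}\,\mu^{\xi_{s,i}}$$
therefore has norm at most $\bar Y=2(d+1)|\mathcal S_0|\bar\eta$. With $y_t=\lambda_t-Y_t$ and $g_t=G_{s_{t,0}}(\lambda_t)$, the update becomes $y_{t+1}=y_t+\eta_tg_t$.

**Step 4: halving the loss.** Consider the policy that follows $\pi_\lambda$ when started at $s$ and follows $\pi^E$ otherwise. By (F1), it shows that $P_0(s)G_s(\lambda)\in\mathcal D$. Hence (5) gives $\langle u,g_t\rangle\ge\kappa\|g_t\|$.

We absorb the learning rate by shifting the comparator, a device used by Wu et al. (2024). For any $\lambda'$, set $y'=\lambda'+(\bar Y+\bar\eta)u/\kappa$. Using $\|g_t\|\le2$ and then convexity,
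$$\begin{aligned}\|y_{t+1}-y'\|^2-\|y_t-y'\|^2&=2\eta_t\langle y_t-y',g_t\rangle+\eta_t^2\|g_t\|^2\\&\le2\eta_t\langle\lambda_t-\lambda',g_t\rangle\\&\le-2\eta_t\big(F(\lambda_t)-F(\lambda')\big).\end{aligned}\tag{13}$$
Taking $\lambda'$ with $F(\lambda')\le F_0/2$ shows that $F(\lambda_t)\le F_0$ for some $t=O(1)$.

Now suppose that $F(\lambda_{t_0})\le\theta\le F_0$, and take $\lambda'=\lambda_{t_0}+w$. By (12), $F(\lambda')\le\theta/4$. Moreover,
$$\|y_{t_0}-y'\|\le\bar Y+\|w\|+(\bar Y+\bar\eta)/\kappa,$$
which does not depend on $\theta$. By (13), every step with $F(\lambda_t)>\theta/2$ lowers the squared distance to $y'$ by at least $\underline\eta\theta/2$. So the loss reaches $\theta/2$ within $O(1/\theta)$ further steps. Summing over $\theta=F_0,F_0/2,F_0/4,\dots$ gives $T^*(\epsilon)=O(\frac1\epsilon)$. $\blacksquare$

### C.4 Proof of Proposition 3

Write $\lambda^*=2(x^*,y^*)$. By symmetry we may assume that $x^*\ge0$. Both demonstrations give the same $y_{t+1}$, so OmniTeacher picks the sign in (3) that brings $x_{t+1}$ closest to $x^*$.

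Put $\tilde x=x_t-c(p_+-p_-)$, so that $|\tilde x-x_t|\le c$. There are two cases.

- The sign $+$ is chosen only if $\tilde x\le x^*$, and then $x_t\le x_{t+1}\le x^*+c$.
- The sign $-$ is chosen only if $\tilde x\ge x^*$, and then $x^*-c\le x_{t+1}\le x_t$.

By induction, $x_t\le x^*+c$ for all $t$, and $x_t\ge\min\{x_j,x^*-c\}\ge x_j-2c$ for all $j\le t$. Thus $\bar x_t=\max_{j\le t}x_j\ge0$ satisfies $\big||x_t|-\bar x_t\big|\le2c$.

Let $q_t=e^{y_t-\bar x_t}$ and $\varepsilon_t=\operatorname{gap}(\lambda_t)$. Then
$$\frac{e^{-2c}}{q_t}\le\frac{\varepsilon_t}{1-\varepsilon_t}=e^{x_t-y_t}+e^{-x_t-y_t}\le\frac{2e^{2c}}{q_t}.$$
Since $\bar x_t$ is nondecreasing, (3) and the upper bound give
$$q_{t+1}\le q_te^{c\varepsilon_t}\le q_t+ce^c\varepsilon_tq_t\le q_t+2ce^{3c}.$$
As $q_1=1$, the lower bound gives
$$1/\varepsilon_{T+1}\le1+e^{2c}q_{T+1}\le1+e^{2c}+2ce^{5c}T.\qquad\blacksquare$$
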